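# Label Spreading under Worst-Case Placement of the Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed fraction $r$ of randomly placed labels, Label Spreading misclassifies $O(n/d)$ nodes of a Stochastic Block Model with $n$ nodes and average degree $d$ at least of order $\log n$. We determine how far this guarantee can be improved if it must hold for every placement of the labels. All labels are correct, and the two communities have the same size and the same number of labels. The ratio $p/q>1$ of the edge probabilities is fixed, and $(1+\varepsilon)\log n\le d=o(n)$. For all but finitely many fixed $r$, we find an explicit integer $k$ and a constant $\kappa$ such that the worst placement causes $(\kappa+o(1))\,n/d^k$ errors when $d^k=o(n)$. For the same $r$, exact recovery under every placement has a sharp threshold at $d^k=\kappa_0 n$. When $r$ vanishes, almost exact recovery under every placement has a sharp threshold at $r=\frac{q}{p-q}\sqrt{\log d/d}$.

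**Keywords:** Semi-supervised clustering · label spreading · stochastic block model · worst-case analysis · sharp thresholds.

## 1 Introduction and previous work

In semi-supervised graph clustering, the communities of some nodes are revealed and the others have to be inferred from the edges. Label Spreading [16] and the harmonic method of [17] do so by extending the revealed labels to a function of minimal energy. The usual test case is the Stochastic Block Model (SBM), where two nodes are linked with probability $p$ inside a community and $q$ across communities. Recovery is called exact if no node is misclassified, and almost exact if $o(n)$ nodes are.

Avrachenkov and Dreveton [3] showed that Label Spreading makes $O(n/d)$ errors on the symmetric SBM when $d=\Omega(\log n)$ and a constant fraction $r$ of the nodes is labeled uniformly at random. They proposed non-uniform labels and a vanishing $r$ as further directions. Their perturbation argument bounds blocks of a random matrix by the norm of the whole matrix, so it does not depend on *which* nodes of each community are labeled. This is a useful feature, since in practice the labeled nodes are often chosen by looking at the graph. It also raises a question: what is the best guarantee that holds for all labeled sets at once?

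The later consistency results that we know of concern random labels. For a related spectral method, [4] bounds the fraction of errors by $O(1/(r^3d))$ when the labels are correct. Low label rates on geometric graphs are studied in [9], and $p$-Laplacian learning on the SBM in [8]. With very few labels, the harmonic solution is known to be nearly constant [13], and [7] identifies this constant as a degree-weighted average of the labels. The bias caused by unequal numbers of labels is computed on a deterministic block model in [6]. Work on robustness lets an adversary alter labels or features [11, 15], or edges [12]. In our setting nothing is altered, and only the location of the labels is chosen.

We answer the question for the symmetric two-community SBM with $p/q>1$ fixed and $(1+\varepsilon)\log n\le d=o(n)$, when both communities receive the same number of labels.

- For fixed $r$, outside a finite set of values, let $k=\lceil \log(1+m)/\log(1+q/p)\rceil$, where $m=\frac{r(p-q)}{2q+r(p-q)}$ is the mean field gap of [3]. If $d^k=o(n)$, the worst placement causes $(\kappa+o(1))\,n/d^k$ errors. Thus the order $n/d$ cannot be improved when $r<2q^2/(p-q)^2$, and beyond this point the exponent climbs through the integers.
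- For the same $r$, exact recovery under every placement has a sharp threshold at $d=(\kappa_0n)^{1/k}$. A polynomial degree is therefore required, whereas other algorithms achieve exact recovery at logarithmic degree without any label [1].
- For vanishing $r$, almost exact recovery under every placement has a sharp threshold at $r=\frac q{p-q}\sqrt{\log d/d}$. Below it, some placement sends almost all nodes to the same class.

The lower bounds use labeled sets that depend on the graph. They are not lower bounds for uniformly random labels.

Section 2 describes the algorithm. Section 3 states and proves the results, and Section 4 discusses what remains open. The estimates on random graphs are proved in the Appendix.

## 2 Label Spreading as a Dirichlet problem

Consider a connected graph on a set $V$ of $n$ nodes, with adjacency matrix $A$, degrees $d_i$ and degree matrix $D$. Put $P=D^{-1}A$. The communities are $V_+$ and $V_-$, and $\sigma_i=\pm1$ for $i\in V_\pm$. The labeled set is $L\ne\emptyset$, and $U=V\setminus L$.

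We use the version of Label Spreading analyzed in [3]. It minimizes $\operatorname{tr}\big(X^T(I-D^{-1/2}AD^{-1/2})X\big)$ over $n\times2$ matrices $X$ whose labeled rows indicate the true community. Each node is then assigned to the larger entry of its row.

Fix a scale $d>0$ and let $g=\sqrt d\,D^{-1/2}(X_{\cdot+}-X_{\cdot-})$. Node $i$ is classified by the sign of $g_i$, and the first order conditions read

$$g_i=(Pg)_i\quad(i\in U),\qquad g_j=\sigma_jw_j\quad(j\in L),\qquad w_j:=(d/d_j)^\alpha,\tag{1}$$

with $\alpha=1/2$. The value $\alpha=0$ gives the method of [17], and we treat any fixed $\alpha\in[0,1)$. By the maximum principle, (1) has a unique solution, which satisfies $|g_i|\le\max_jw_j$.

A node is *misclassified* if $\sigma_ig_i\le0$. Such a node is necessarily unlabeled. Our lower bounds give strict inequalities, so the treatment of ties does not matter.

## 3 Worst-case analysis on SBM graphs

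Edges are now drawn independently, with probability $p$ inside communities and $q$ across. We write

$$d=\frac{n(p+q)}2,\qquad a=\frac p{p+q},\qquad b=\frac q{p+q},\qquad\theta=a-b.$$

**Assumption 1 (Symmetric SBM)** *We have $|V_+|=|V_-|=n/2$, and the ratio $p/q\in(1,\infty)$ is fixed.*

**Assumption 2 (Degrees)** *We have $\liminf d/\log n>1$ and $d=o(n)$.*

**Assumption 3 (Balanced labels)** *The labeled set contains exactly $r_nn/2\ge1$ nodes of each community, where $\limsup r_n<1$. Such a set is called balanced.*

The lower bound on $d$ makes the graph connected with high probability (w.h.p.), so that (1) is well posed for every $L$. We study the random variable

$$M=\max_{L\text{ balanced}}\ \#\{i:\sigma_ig_i\le0\}.$$

The first two theorems need one more assumption.

**Assumption 4 (Fixed, non-critical fraction)** *We have $r_n\to r\in(0,1)$. With $m=\frac{\theta r}{1-\theta+\theta r}$, the number $\frac{\log(1+m)}{\log(1/a)}$ is not an integer.*

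For a given $p/q$, this excludes finitely many values of $r$. We set

$$k=\left\lceil\frac{\log(1+m)}{\log(1/a)}\right\rceil.$$

The constants $0<\kappa_0\le\kappa<\infty$ below depend only on $p/q$ and $r$. They are defined in (4).

**Theorem 1 (Worst-case number of errors).** *Under Assumptions 1–4, $M=O(n/d^k)$ w.h.p. If moreover $d^k=o(n)$, then $Md^k/n\to\kappa$ in probability.*

**Theorem 2 (Exact recovery for every placement).** *Under Assumptions 1–4, w.h.p. $M=0$ if $\liminf d^k/n>\kappa_0$, and w.h.p. $M\ge1$ if $\limsup d^k/n<\kappa_0$.*

**Theorem 3 (Almost exact recovery for every placement).** *Under Assumptions 1–3, let*

$$r^*=2(1-\alpha)\,\frac q{p-q}\sqrt{\frac{\log d}d}.$$

*(i) If $\liminf r_n/r^*>1$, then w.h.p. $M=O(n/(r_nd))=o(n)$.*

*(ii) If $\limsup r_n/r^*<1$, then w.h.p. there is a balanced set for which $g_i>0$ at all but $o(n)$ nodes. In particular, $M\ge(1/2-o(1))n$.*

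For example, when $p=9q$, the fractions $r=0.02,\ 0.05,\ 0.1,\ 0.5$ give $k=1,2,3,5$.

To see where $k$ comes from, take a node of $V_+$. Within distance $t$ of it, label the nodes of $V_-$ and none of $V_+$. A random walk from this node stays in $V_+$ for $t$ steps with probability about $a^t$, and then finds the mean field value $m$. Otherwise it is absorbed at the value $-1$. The node should thus receive the score

$$x_t=(1+m)a^t-1,\qquad\text{so that}\quad x_0=m,\quad x_{t+1}=ax_t-b.$$

Assumption 4 says that $x_{k-1}>0>x_k$. Each error therefore requires control of about $d^k$ nodes, which leaves room for about $n/d^k$ errors.

We first introduce the limit problem that gives the constants. We then prove concentration estimates that are uniform in $L$, relate the errors to the limit problem, and deduce the theorems. The letters $c,C$ denote positive constants that do not depend on $n$ or $L$.

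### 3.1 A Poisson limit problem

We work under Assumption 4. Put $\gamma=a^{1-k}-1$. The inequalities $x_{k-1}>0>x_k$ are equivalent to

$$x_1<\gamma<m.\tag{2}$$

Let $s=(s_+,s_-)\in[0,\infty)^2$ and $\tau\in\{+,-\}$. Under $\mathbf E_\tau$, let $N=(N_+,N_-)$ have independent Poisson coordinates, where $N_\tau$ has mean $2as_\tau$ and $N_{-\tau}$ has mean $2bs_{-\tau}$. These model the numbers of neighbors that a node of $V_\tau$ has in two sets $T_\pm\subset V_\pm$ of sizes $s_\pm n/d$.

A *rule* for $s$ is a pair of functions $\varphi_\pm:\mathbb N^2\to[0,1]$ with $\mathbf E_\tau\varphi_\tau(N)=r$ for both $\tau$. For each sign $\rho$ with $s_\rho>0$, define

$$\begin{aligned}F_\rho&=\frac1{2s_\rho}\sum_{\tau}\rho\tau\,\mathbf E_\tau\Big[N_\rho\big(m+(1-m)\varphi_\tau(N)\big)\Big]\\&=\theta m+(1-m)\Big(a\,\mathbf E_\rho\varphi_\rho(N+e_\rho)-b\,\mathbf E_{-\rho}\varphi_{-\rho}(N+e_\rho)\Big).\end{aligned}\tag{3}$$

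Here $e_\pm$ are the unit vectors. The second line follows from the identity $\mathbf E[Zf(Z)]=\mathbf EZ\cdot\mathbf Ef(Z+1)$ for a Poisson variable $Z$.

We call $s$ *feasible* if some rule has $F_\rho\le\gamma$ for every $\rho$ with $s_\rho>0$, and *strictly feasible* if these inequalities can be made strict. Set

$$\kappa=a^{1-k}\sup\{s_++s_-:s\text{ feasible}\},\qquad\kappa_0=a^{1-k}\sup\{s_+:(s_+,0)\text{ feasible}\}.\tag{4}$$

**Lemma 1.** *We have $0<\kappa_0\le\kappa<\infty$. If $s$ is feasible and $0<u<1$, then $us$ is strictly feasible.*

*Proof.* Take $s_-=0$, and let $\varphi_+=0$ and $\varphi_-=1$ away from the origin. If $s_+$ is small, the values at the origin can be chosen so that both means equal $r$. Then $F_+=am-b=x_1<\gamma$, so $\kappa_0>0$.

For any rule, the Cauchy–Schwarz inequality gives $|\mathbf E_\tau[N_\rho\varphi_\tau(N)]-r\,\mathbf E_\tau N_\rho|\le\sqrt{2s_\rho}$. Since $\theta(m+(1-m)r)=m$, we get $F_\rho\ge m-\sqrt{2/s_\rho}$. By (2), the feasible set is bounded.

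Now let the rule $\varphi$ show that $s$ is feasible. Write $N=N'+N''$, with independent Poisson vectors corresponding to $us$ and $(1-u)s$. Then $\varphi'_\tau(x)=\mathbf E_\tau\varphi_\tau(x+N'')$ is a rule for $us$, with the same values $F_\rho$ by the second line of (3). Since $N''$ and $N$ have the same support, $0<\varphi'_\tau(0)<1$.

Suppose that $F_\rho=\gamma$. As $\gamma>x_1$, either $\mathbf E_\rho\varphi_\rho(N+e_\rho)>0$ or $\mathbf E_{-\rho}\varphi_{-\rho}(N+e_\rho)<1$. Accordingly, $\varphi'_\rho(e_\rho)>0$ or $\varphi'_{-\rho}(e_\rho)<1$. Slightly decrease the former value or increase the latter, and restore the mean by changing the value of the same function at the origin. This decreases $F_\rho$ strictly. It leaves $F_{-\rho}$ unchanged, because $F_{-\rho}$ does not involve the values at $0$ and $e_\rho$. Doing this for each $\rho$ ends the proof. □

### 3.2 Concentration, uniformly in the labeled set

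Let $\bar A=\frac dn(\mathbf 1\mathbf 1^T+\theta\sigma\sigma^T)$ and $\Delta=A-\bar A$. Write $N_j(T)$ for the number of neighbors of $j$ in a set $T$. A node is *typical* if its numbers of neighbors in its own community and in the other one are within $d^{2/3}$ of $ad$ and $bd$, respectively. The next lemma is proved in the Appendix.

**Lemma 2.** *Under Assumptions 1–2, for any fixed integer $k\ge1$, the following hold w.h.p. The $o(1)$ terms are deterministic and uniform.*

*(G1) The graph is connected, $cd\le d_i\le Cd$ for all $i$, and $\|\Delta\|\le C\sqrt d$.*

*(G2) At most $n\exp(-d^{1/4})$ nodes are not typical.*

*(G3) For every set $W$ with $n/d^{k+1}\le|W|\le n/d^{3/2}$, there are $(1+o(1))d|W|$ nodes outside $W$ with exactly one neighbor in $W$.*

*(G4) Let $T_1,T_2,T_3$ be any disjoint sets of size at most $n/\sqrt d$, each contained in a community. For every $\tau$ and $x\in\mathbb N^3$, the fraction of nodes $j\in V_\tau$ with $(N_j(T_l))_{l\le3}=x$ is within $o(1)$ of the probability of $x$ for independent Poisson variables. The $l$-th variable has mean $p|T_l|$ if $T_l\subset V_\tau$, and $q|T_l|$ otherwise.*

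Until the end of Section 3.4 we fix an arbitrary sequence of graphs satisfying (G1)–(G4), and argue deterministically. In particular, we may pass to subsequences. By (G1) and the maximum principle, $|g_i|\le C$ for all $i$ and $L$.

The first step refines the concentration estimate of [3]. It isolates a constant shift $\beta$, which becomes important when $r_n\to0$.

**Proposition 1.** *Under Assumptions 1–3, let $m_n=\frac{\theta r_n}{1-\theta+\theta r_n}$. For every balanced $L$ there is a number $\beta$ such that*

$$\sum_{i\in U}(g_i-\beta-m_n\sigma_i)^2\le C\,\frac{r_nn}d,\tag{5}$$

$$\beta\Big(\sum_{j\in L}d_j-r_n^2nd\Big)=\sum_{j\in L}\sigma_jd_jw_j+O(r_nn\sqrt d).\tag{6}$$

*Proof.* In this proof we write $r$ for $r_n$. The vector $(d_i-d)_i=\Delta\mathbf 1$ has norm at most $C\sqrt{nd}$, and $|w_j-1|\le C|d_j-d|/d$. Hence

$$\sum_{j\in V}(w_j-1)^2\le Cn/d,\qquad\sum_{j\in L}|w_j-1|\le Cn\sqrt{r/d}.\tag{7}$$

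Let $\sigma_U$ equal $\sigma$ on $U$ and $0$ on $L$. It is orthogonal to $\mathbf 1_U$, because $L$ is balanced. Projecting the restriction of $g$ to $U$ on these two vectors, we write

$$g=\beta\mathbf 1+z,\qquad z=\mu\sigma+h+y,$$

where $y$ is supported on $L$, and $h$ is supported on $U$ and orthogonal to $\mathbf 1$ and $\sigma$. Since $g$ is bounded, so are $\beta$ and $\mu$, and $\|y\|\le C\sqrt{rn}$. Put $\omega=|\mu|+\sqrt r$.

The vector $(D-A)z=(D-A)g$ vanishes on $U$ and has zero sum. It is therefore orthogonal to $h$, $\sigma_U$ and $\mathbf 1_L$. We use these three relations in turn.

Since $\bar Ah=0$, the first one reads

$$h^T(D-\Delta)h=-\mu\,h^T(D-dI-\Delta)\sigma+h^T\Delta y.$$

The left side is at least $cd\|h\|^2$, and the right side is at most $C\omega\sqrt{nd}\,\|h\|$. Thus $\|h\|\le C\omega\sqrt{n/d}$ and $\|z\|\le C\omega\sqrt n$.

The second relation gives

$$\sigma_U^T(dI-\bar A)z=-\sigma_U^T(D-dI-\Delta)z=O(\omega n\sqrt d).$$

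The left side equals $(1-r)d\,(n\mu-\theta\sigma^Tz)$, and $\sigma^Tz=(1-r)n\mu+\sum_{j\in L}w_j$. By (7), $(1-\theta+\theta r)\mu-\theta r=O(\omega/\sqrt d)$, that is, $\mu-m_n=O(\omega/\sqrt d)$. As $m_n=O(r)$, this forces $\omega=O(\sqrt r)$. Inequality (5) follows.

The third relation is $\mathbf 1_L^TDz=\mathbf 1_L^T\bar Az+\mathbf 1_L^T\Delta z$. Since $\|z\|\le C\sqrt{rn}$, it becomes

$$\sum_{j\in L}d_j(\sigma_jw_j-\beta)=rd\Big(\sum_{j\in L}\sigma_jw_j-\beta rn\Big)+O(rn\sqrt d).$$

By balance and (7), $\sum_{j\in L}\sigma_jw_j=O(n/\sqrt d)$. This proves (6). □

From here to the end of Section 3.4, Assumptions 1–4 are in force. Since $\sum_j|d_j-d|=O(n\sqrt d)$, the factor of $\beta$ in (6) is of order $nd$ and, by balance, the right side is $O(n\sqrt d)$. Thus $\beta=O(1/\sqrt d)$. With (5) and (7), we obtain, uniformly in $L$,

$$\sum_{j\in V}\Big(g_j-\sigma_j\big(m_n+(1-m_n)\mathbf 1_{j\in L}\big)\Big)^2=O(n/d).\tag{8}$$

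We now show that larger deviations are much rarer. Shrinking an exceptional set by repeated use of expansion is a classical idea, see for instance [2].

**Proposition 2.** *For every fixed integer $t\ge0$ and $\varepsilon>0$, uniformly over balanced $L$, the set*

$$H_t(\varepsilon)=\{i:\ \sigma_ig_i<x_t-\varepsilon\ \text{ or }\ |g_i|>1+\varepsilon\}$$

*has size $O(n/d^{t+1})$. In particular, $M=O(n/d^k)$.*

*Proof.* The case $t=0$ follows from (8). Assume the claim for $t$ and all $\varepsilon$. Put $H=H_t(\varepsilon/2)$, and let $i\in H_{t+1}(\varepsilon)$ be typical. A typical labeled node has $\sigma_ig_i=1+o(1)$, so $i$ is unlabeled for large $n$.

If $i$ had at most $\eta d$ neighbors in $H$, the equation $g_i=(Pg)_i$ would give

$$\sigma_ig_i\ge ax_t-b-\varepsilon/2-C\eta-o(1),\qquad|g_i|\le1+\varepsilon/2+C\eta+o(1).$$

For a small enough $\eta=\eta(\varepsilon)$, this contradicts $i\in H_{t+1}(\varepsilon)$. Hence $(A\mathbf 1_H)_i>\eta d$. As $(\bar A\mathbf 1_H)_i\le p|H|=O(1)$, we get $(\Delta\mathbf 1_H)_i\ge\eta d/2$.

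Since $\|\Delta\mathbf 1_H\|^2\le Cd|H|$, there are $O(|H|/d)$ such nodes $i$. The atypical nodes are negligible by (G2), which completes the induction. Finally, every misclassified node belongs to $H_{k-1}(x_{k-1}/2)$. □

### 3.3 Which sets of nodes can be misclassified

For any set $T$ of size $O(n/d)$, (G1) gives

$$\sum_jN_j(T)^2\le2\|\bar A\mathbf 1_T\|^2+2\|\Delta\mathbf 1_T\|^2=O(n).\tag{9}$$

For $T\subset V_\rho$ and $\xi\in[0,1]^V$, put

$$\Psi_\rho(T,\xi)=\frac1n\sum_j\rho\sigma_j\,N_j(T)\big(m+(1-m)\xi_j\big).$$

Let $S$ be a nonempty set with $|S|=\Theta(n/d^k)$. We allow $|S|=1$ when $d^k=\Theta(n)$. We grow a forest from $S$ using unique neighbors, as in the analysis of expander codes [14].

Set $Z_0=S$ and $W_t=Z_0\cup\dots\cup Z_t$. For $0\le t\le k-2$, let $Z_{t+1}$ consist of the nodes outside $W_t$ with exactly one neighbor in $W_t$. This neighbor is called the *parent*. It belongs to $Z_t$, since otherwise the node would have been added earlier.

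By (G3) and induction, $|Z_t|=(1+o(1))d^t|S|$ for $t\le k-1$. By (G1) and (G2), the degrees in $Z_t$ sum to $(1+o(1))d^{t+1}|S|$. Comparing this sum with $|Z_{t+1}|$, we find for $t\le k-2$ that

$$\#\{(i,j):\ i\in Z_t,\ A_{ij}=1,\ j\text{ is not a child of }i\}=o(d^{t+1}|S|).\tag{10}$$

For $R\subset S\cap V_\rho$, put $R_0=R$. Let $R_{t+1}$ and $\bar R_{t+1}$ be the sets of children of $R_t$ in $V_\rho$ and in $V_{-\rho}$, respectively.

**Proposition 3.** *Let $R\subset S\cap V_\rho$ satisfy $a^{k-1}d^k|R|/n\to u\ge0$. Then $d|R_{k-1}|/n\to u$ and, for any sequence of balanced sets $L$,*

$$\frac{d^k}n\sum_{i\in R}\rho\,(Pg)_i\ \ge\ \Psi_\rho(R_{k-1},\mathbf 1_L)-\gamma u-o(1).\tag{11}$$

*If $\bar R_t\subset L$ and $R_t\cap L=\emptyset$ for $1\le t\le k-1$, the two sides differ by $o(1)$.*

*Proof.* By (10) and (G2), $|R_{t+1}|=ad|R_t|+o(d^{t+1}|S|)$. This gives the first claim.

Let $f=\mathbf 1+\rho g$, which is a bounded vector. For $t\le k-2$, (10) and (G2) also give

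$$\sum_{i\in R_t}(Pf)_i=\frac1d\sum_{j\in R_{t+1}}f_j+\frac1d\sum_{j\in\bar R_{t+1}}f_j+o(d^t|S|).\tag{12}$$

Fix $\varepsilon>0$. Discard the atypical nodes, the nodes of $H_{k+1}(\varepsilon)$ and the neighbors of the latter. By Proposition 2, (G1) and (G2), only $O(n/d^{k+1})=o(|S|)$ nodes are discarded.

Every remaining node $j$ has $f_j\ge-\varepsilon$. If $j\in V_\rho$, it also has $f_j\ge(Pf)_j-2\varepsilon$. Indeed, $f_j=(Pf)_j$ when $j$ is unlabeled, while $f_j=2+o(1)$ and $(Pf)_j\le2+\varepsilon$ when $j$ is labeled. As $\varepsilon$ is arbitrary and $|Z_{t+1}|=O(d^{t+1}|S|)$, (12) yields

$$\sum_{i\in R_t}(Pf)_i\ge\frac1d\sum_{j\in R_{t+1}}(Pf)_j-o(d^t|S|).\tag{13}$$

Under the additional hypothesis on $L$, we have $f=Pf$ on $R_{t+1}$, and $f_j=1-w_j=o(1)$ at the typical nodes of $\bar R_{t+1}$. In that case (13) is an equality up to $o(d^t|S|)$.

It remains to treat the last generation $T=R_{k-1}$. By (G2),

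$$\frac dn\sum_{i\in T}(Pf)_i=u+\frac\rho n\sum_jN_j(T)g_j+o(1)=u+\Psi_\rho(T,\mathbf 1_L)+o(1),$$

where the second equality follows from (8), (9) and the Cauchy–Schwarz inequality.

Now chain the inequalities (13), of which there are none if $k=1$. Multiply by $d^k/n$ and subtract $d^k|R|/n=a^{1-k}u+o(1)$. This gives (11) and its equality case. □

We say that sets $S_\pm\subset V_\pm$ have *intensity* $s$ if $a^{k-1}d^k|S_\rho|/n\to s_\rho$ for both $\rho$. In the next two proofs, the forest is grown from $S=S_+\cup S_-$, and we write

$$T_\rho=(S_\rho)_{k-1},\qquad N_j=\big(N_j(T_+),N_j(T_-)\big).$$

Proposition 3 gives $d|T_\rho|/n\to s_\rho$. Since $p=2ad/n$ and $q=2bd/n$, (G4) shows that the empirical law of $(N_j)_{j\in V_\tau}$ converges to the law of $N$ under $\mathbf E_\tau$.

By (9), the nodes with $\|N_j\|_1>K$ form a fraction $O(K^{-2})$ of $V$. They contribute $O(1/K)$ to $\Psi_\rho(T,\xi)$, for every $T\subset T_\rho$ and every $\xi$. This justifies the passages to the limit below.

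**Proposition 4 (Necessity).** *If, for some balanced sets $L$, there are sets $S_\pm$ of misclassified nodes with intensity $s\ne0$, then $s$ is feasible.*

*Proof.* By a diagonal argument, pass to a subsequence along which the proportion of labeled nodes in $\{j\in V_\tau:N_j=x\}$ converges, for each $\tau$ and each $x$ in the support of $N$. Call the limit $\varphi_\tau(x)$, and set $\varphi_\tau=0$ off the support.

Since $L$ is balanced, $\mathbf E_\tau\varphi_\tau(N)=r$, so $\varphi$ is a rule. If $s_\rho>0$, the first line of (3) gives $\Psi_\rho(T_\rho,\mathbf 1_L)\to s_\rho F_\rho$.

The nodes of $S_\rho$ are misclassified, hence unlabeled, so they satisfy $\rho(Pg)_i=\sigma_ig_i\le0$. Inequality (11) with $R=S_\rho$ now gives $s_\rho(F_\rho-\gamma)\le0$. □

The converse holds for any prescribed targets.

**Proposition 5 (Sufficiency).** *Let $s\ne0$ be strictly feasible, and let $S_\pm\subset V_\pm$ be any sets with intensity $s$. There are balanced sets $L$ for which all but $o(|S|)$ nodes of $S$ satisfy $\sigma_ig_i<0$.*

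*Proof.* Let $\varphi$ be a rule giving strict inequalities, and put $\psi_j=\varphi_{\sigma_j}(N_j)$. Mark each node $j$ independently with probability $\psi_j$, and let $\xi$ be the indicator vector of the marked nodes. For a given $T\subset T_\rho$, Hoeffding's inequality yields

$$\Pr\Big(\Big|\sum_j\sigma_j\min\{N_j(T),d^{1/4}\}(\xi_j-\psi_j)\Big|>nd^{-1/8}\Big)\le2\exp(-2nd^{-3/4}).$$

There are only $2^{O(n/d)}$ such sets $T$. By (9), removing the truncation at $d^{1/4}$ changes the sum by $O(nd^{-1/4})$. We can therefore fix an outcome such that

$$\Psi_\rho(T,\xi)=\Psi_\rho(T,\psi)+o(1)\quad\text{uniformly over }\rho\text{ and }T\subset T_\rho.\tag{14}$$

Since $\mathbf E_\tau\varphi_\tau(N)=r$, we can also require that each community has $rn/2+o(n)$ marked nodes.

Next we adjust the marks. Unmark $S$. For both $\rho$ and $1\le t\le k-1$, unmark $(S_\rho)_t$ and mark $\overline{(S_\rho)}_t$. These sets are pairwise disjoint, because the generations are disjoint and each child has one parent. They all lie in $W_{k-1}$, which has $O(n/d)$ nodes. As $0<r<1$, changing $o(n)$ further marks outside $W_{k-1}$ produces a balanced set $L$. Only $o(n)$ marks have changed in total, so by (9) and the Cauchy–Schwarz inequality, (14) holds with $\mathbf 1_L$ in place of $\xi$.

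Let $R=\{i\in S_\rho:\rho g_i\ge0\}$, and suppose that $|R|$ is not $o(|S|)$. Along a subsequence, $a^{k-1}d^k|R|/n\to u$ with $0<u\le s_\rho$. Apply (G4) to the three sets $R_{k-1}$, $T_\rho\setminus R_{k-1}$ and $T_{-\rho}$. In the Poisson limit, the first two counts sum to $N_\rho$, and the conditional mean of the first one given $N$ is $(u/s_\rho)N_\rho$. Consequently,

$$\Psi_\rho(R_{k-1},\mathbf 1_L)=\Psi_\rho(R_{k-1},\psi)+o(1)\to uF_\rho.$$

The set $L$ satisfies the equality condition of Proposition 3, and $R$ is unlabeled. Hence

$$0\le\frac{d^k}n\sum_{i\in R}\rho g_i\to u(F_\rho-\gamma)<0,$$

which is a contradiction. □

### 3.4 Number of errors and exact recovery

*Proof (of Theorem 1).* The bound $M=O(n/d^k)$ is in Proposition 2. Assume now that $d^k=o(n)$.

Suppose that $\limsup Md^k/n>\kappa$. Take a worst labeled set, and let $S_\pm$ be its misclassified nodes in $V_\pm$. Since $Md^k/n$ is bounded, along a subsequence these sets have an intensity $s$ with $a^{1-k}(s_++s_-)>\kappa$. By Proposition 4, $s$ is feasible, which contradicts (4).

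Conversely, Lemma 1 provides strictly feasible points $s$ with $a^{1-k}(s_++s_-)$ arbitrarily close to $\kappa$. Sets of intensity $s$ exist because $n/d^k\to\infty$. Proposition 5 then gives $\liminf Md^k/n\ge\kappa$.

Thus $Md^k/n\to\kappa$ along every sequence of graphs satisfying (G1)–(G4). Lemma 2 gives the convergence in probability. □

*Proof (of Theorem 2).* By passing to subsequences, we may assume that $d^k/n\to\ell\in[0,\infty]$. If $\ell=\infty$, Proposition 2 gives $M=o(1)$, so $M=0$ for large $n$. If $\ell=0$, the proof of Theorem 1 gives $M\to\infty$.

If $0<\ell<\infty$, a single node of $V_+$ has intensity $(a^{k-1}\ell,0)$. When $\ell>\kappa_0$, this point is not feasible. By Proposition 4 and the symmetry of the two communities, $M=0$ for large $n$. When $\ell<\kappa_0$, the point is strictly feasible by Lemma 1. Proposition 5 with $|S|=1$ then shows that the node can be misclassified. □

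### 3.5 Vanishing fraction of labeled nodes

Here the obstruction is the shift $\beta$, which is the degree-weighted bias described in [7]. We find how large a balanced set can make it, and compare it with the gap $m_n$.

*Proof (of Theorem 3).* Write $r=r_n$, $\lambda=\sqrt{\log d/d}$ and $\delta_j=(d_j-d)/d$. Then $r^*=(1-\alpha)(1-\theta)\lambda/\theta$. Divide (6) by $rnd$. Since $L$ is balanced and $d^{-1/2}=o(\lambda)$, we get

$$\beta\Big(1-r+\frac1{|L|}\sum_{j\in L}\delta_j\Big)=\frac1{|L|}\sum_{j\in L}\sigma_j\big((1+\delta_j)^{1-\alpha}-1\big)+o(\lambda).\tag{15}$$

Fix a small $\eta>0$.

*(i)* For large $n$, Bernstein's inequality gives

$$\Pr(|\delta_j|>(1+\eta)\lambda)\le d^{-1/2-\eta},\qquad\Pr(|\delta_j|>3\lambda)\le d^{-4}.$$

As $\mathbf E\delta_j^2\le1$, it follows that

$$\mathbf E\big[|\delta_j|\,\mathbf 1_{|\delta_j|>(1+\eta)\lambda}\big]\le3\lambda d^{-1/2-\eta}+d^{-2}=o(\lambda^2).$$

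By Markov's inequality, w.h.p. the values $|\delta_j|$ that exceed $(1+\eta)\lambda$ sum to $o(n\lambda^2)$. This is $o(|L|\lambda)$, because $r\ge c\lambda$.

The quantity $|(1+\delta)^{1-\alpha}-1|$ is at most $|\delta|$ for all $\delta\ge-1$, and at most $(1-\alpha+o(1))|\delta|$ for $|\delta|\le2\lambda$. Therefore (15) gives, for all balanced $L$ simultaneously,

$$|\beta|\le(1+\eta+o(1))\frac{(1-\alpha)\lambda}{1-r},\qquad\text{hence}\qquad\frac{|\beta|}{m_n}\le(1+\eta+o(1))\Big(\frac{r^*}r+O(r^*)\Big).$$

For small $\eta$, the last expression is at most $1-c$. Each misclassified node then contributes at least $c^2m_n^2\ge c^2\theta^2r^2$ to (5). Thus $M=O(n/(rd))$, which is $o(n)$ because $rd\to\infty$.

*(ii)* Let $B_\tau=\{j\in V_\tau:(1-\eta)\lambda\le\tau\delta_j\le\lambda\}$. A degree is a sum of independent Bernoulli variables, with mean $d-p$ and variance $(1+o(1))d$. By the Berry–Esseen theorem, its distribution function is within $O(d^{-1/2})$ of the corresponding Gaussian one. Hence

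$$\mathbf E|B_\tau|=n\,d^{-(1-\eta)^2/2+o(1)}\gg n\lambda\gg\sqrt n.$$

For $i\ne j$ in $V_\tau$, the events $i\in B_\tau$ and $j\in B_\tau$ are independent given $A_{ij}$. Changing $A_{ij}$ changes each conditional probability by $O(d^{-1/2})$, because the Berry–Esseen bound also limits the atoms of the remaining sum. The covariance of the two events is therefore $O(p/d)=O(1/n)$, and $\operatorname{Var}|B_\tau|=O(n)$. Since $r=O(\lambda)$, Chebyshev's inequality gives $|B_\pm|\ge rn/2$ w.h.p.

Choose any balanced $L\subset B_+\cup B_-$. As $r\to0$, (15) yields

$$\beta\ge(1-\eta-o(1))(1-\alpha)\lambda,\qquad\text{while}\qquad m_n\le\frac{\theta r}{1-\theta}=\frac r{r^*}(1-\alpha)\lambda.$$

For small $\eta$ we obtain $\beta-m_n\ge c\lambda$. By (5), at most $Crn/(d\lambda^2)=o(n)$ unlabeled nodes have $g_i\le0$. There are also only $o(n)$ labeled nodes, which ends the proof. □

## 4 Discussion and future works

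Correct and balanced labels can mislead Label Spreading in two ways. When the labeled fraction is fixed, errors come from the arrangement of the labels within distance $k$ of a node, and Proposition 5 shows that the affected nodes can be prescribed in advance. The quantities $k$, $\kappa$ and $\kappa_0$ do not depend on $\alpha$, so the choice of normalization offers no protection.

When the fraction vanishes, the failure is global. It is enough to label nodes of slightly high degree in one community and of slightly low degree in the other. Here the normalization matters. By Theorem 3, the normalized Laplacian needs asymptotically half as many labels as the standard one to be safe against every placement.

Several cases remain open. At the critical values of $r$ excluded by Assumption 4, the score $x_k$ is zero, and we have not determined the asymptotics of $M$. For $\alpha=1$, the sum on the right side of (6) vanishes, and it would be interesting to find the threshold that replaces $r^*$. Finally, with more communities or unequal ones, we expect the recursion for $x_t$ to become an optimal stopping problem for the Markov chain on the communities, whose horizon would give the exponent.

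## A Background results on random graphs

We prove Lemma 2. Besides the Chernoff and Hoeffding inequalities, we use two published results.

**Lemma 3 ([10], Theorem 5.2).** *Let $A$ be the adjacency matrix of a graph on $n$ nodes with independent edges, each of probability at most $d'/n$, where $d'\ge c_0\log n$ and $c_0>0$. There is $C=C(c_0)$ such that $\|A-\mathbf EA\|\le C\sqrt{d'}$ with probability at least $1-1/n$.*

**Lemma 4 ([5]).** *The total variation distance between the laws $\mathrm{Bin}(t,p)$ and $\mathrm{Poisson}(tp)$ is at most $p$.*

### A.1 Degrees and spectral norm

*Proof (of (G1) and (G2)).* Since $\mathbf EA=\bar A-pI$, Lemma 3 with $d'=2d$ gives $\|\Delta\|\le C\sqrt d$. By the Chernoff bound,

$$\Pr(d_i\le cd)\le\exp\big(1-d(1-c-c\log(1/c))\big).$$

Under Assumption 2 this is $o(1/n)$ for small $c$. Likewise, $\Pr(d_i\ge Cd)=o(1/n)$ for large $C$. A union bound controls all degrees.

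On these events, suppose that there is a connected component $K$ with $|K|\le n/2$. Then

$$0=\mathbf 1_K^TA\mathbf 1_{V\setminus K}\ge q|K|n/2-C\sqrt{d|K|n},$$

so $|K|=O(n/d)$. It follows that $cd|K|\le\mathbf 1_K^TA\mathbf 1_K\le p|K|^2+C\sqrt d\,|K|=O(\sqrt d\,|K|)$, which is impossible for large $n$. This proves (G1).

By the Chernoff bound, a node is atypical with probability at most $4\exp(-cd^{1/3})$. Markov's inequality gives (G2). □

### A.2 Neighborhoods of small sets

*Proof (of (G3)).* Fix $W$ in the stated range, so that $p|W|\le2d^{-1/2}$. The events $N_j(W)=1$, for $j\notin W$, are independent. Each has probability $(1+O(p|W|))\,\mathbf EN_j(W)$, and these probabilities sum to $(1+o(1))d|W|$.

By the Chernoff bound, a relative deviation larger than $d^{-1/4}$ has probability at most $2\exp(-c\sqrt d\,|W|)$. The number of sets of a given size $t$ in the range is at most $(en/t)^t\le(ed^{k+1})^t$. Finally,

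$$\sum_{t\ge1}\big(ed^{k+1}e^{-c\sqrt d}\big)^t\to0.\qquad\square$$

*Proof (of (G4)).* Fix $T_1,T_2,T_3$, $\tau$ and $x$. Their union has $o(n)$ nodes. For $j\in V_\tau$ outside this union, the vectors $(N_j(T_l))_{l\le3}$ are independent and have independent binomial coordinates. By Lemma 4, their law is within $3p=o(1)$ of the stated Poisson law in total variation.

By Hoeffding's inequality, the number of these vectors equal to $x$ deviates from its mean by more than $nd^{-1/8}$ with probability at most $2\exp(-2nd^{-1/4})$. There are at most $2n^3\exp(Cnd^{-1/2}\log d)$ choices of the sets, of $\tau$ and of an attainable $x$. A union bound completes the proof. □
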